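# A short proof of the scalarization and saddle point theorems for approximate proper solutions of nearly subconvexlike problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutiérrez, Huerga and Novo described the approximate Benson-proper solutions of a nearly subconvexlike vector optimization problem, whose ordering cone has a solid polar, by linear scalarization. Under the Slater condition they also obtained Lagrange multipliers and saddle points. We derive these three theorems from one lemma, which follows in a few lines from the bipolar theorem. The multipliers of the objective and of the constraint are obtained together, so the second separation argument of the original proof disappears. As a by-product, one of the two convexity hypotheses of the multiplier and saddle point theorems is shown to be redundant.

## 1. Introduction

Linear scalarization is the usual link between proper efficiency and scalar optimization. In convex problems it goes back, for general ordering cones, to Borwein [2] and Benson [1]. It was later extended to nearly subconvexlike problems, together with multiplier rules (see [9,10,12]).

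Gao, Yang and Teo [3] introduced an approximate version of Benson proper efficiency. For these solutions, and assuming near subconvexlikeness and a solid polar cone, Gutiérrez, Huerga and Novo [6] proved a scalarization theorem whose necessary and sufficient conditions carry the same error [6, Theorems 3.2 and 3.4, Corollary 3.6]. Adding the Slater condition, they proved a multiplier rule [6, Theorem 3.8] and a saddle point theorem with bounded complementary slackness [6, Theorem 4.10]. Related duality results and multiplier rules appear in [5,7].

The proof in [6] has two stages. First, a cone separation theorem [8, Theorem 3.22] provides an open half space in the objective space. Then this half space is carried to the product of the objective and constraint spaces by means of nets, and Eidelheit's theorem is applied there. It remains to show that the new objective multiplier is nonzero and strictly positive. The saddle point theorem requires three further auxiliary results.

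Our aim is to replace all this by one argument. We consider the convex cone of those functionals on the objective space that admit a Lagrange multiplier. Under the Slater condition, its polar is exactly the cone occurring in the definition of a proper solution. A density argument then shows that it contains a strictly positive functional. The saddle point conditions are two instances of the resulting inequality. We use no result of [6], no cone separation theorem and no compactness argument.

The density step (Lemma 3.1) is a form of Borwein's cone separation theorem [2], [8, Theorem 3.22], and the study of Benson proper efficiency through polar cones is developed by Qiu [9]. Another short route to cone separation uses a weakly compact base (see, e.g., [4, Proposition 2.2]). Thus, for the scalarization theorem taken alone, our proof condenses a classical argument, and we do not claim a new idea there. The substantive simplification is that the same step also yields the multiplier rule and the saddle points, with no second stage. We are not aware of an earlier proof along these lines.

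Section 2 fixes the notation. Section 3 contains the scalarization theorem and the multiplier rule, Section 4 deals with saddle points, and Section 5 gives the conclusions.

## 2. Preliminaries

Let \(X\) be a nonempty set and let \(Y,Z\) be real Hausdorff locally convex spaces. Cones contain the origin, and \(\operatorname{cone}A=\{\alpha a:\alpha\ge0,\ a\in A\}\). We fix a pointed closed convex cone \(D\subset Y\) and a convex cone \(K\subset Z\) with nonempty interior.

The dual \(Y^*\) carries any locally convex topology whose dual space is \(Y\). The weak\* topology, used in [6], is one admissible choice. The norm topology is another when \(Y\) is a reflexive Banach space.

For a nonempty subset \(A\) of a locally convex space, \(A^+\) is the cone of continuous linear functionals that are nonnegative on \(A\). In particular, \(N^+\subset Y\) when \(N\subset Y^*\). We write
\[
D^{s+}=\{\mu\in Y^*:\mu(d)>0\ \ \forall d\in D\setminus\{0\}\},\qquad B_\mu=\{d\in D:\mu(d)=1\}.
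\]

Our tool is the **bipolar theorem** (see [11, Chapter IV]): *\(A^{++}\) is the smallest closed convex cone containing \(A\).* Hence \(A^{++}=\operatorname{cl}\operatorname{cone}A\) whenever the latter set is convex, and a convex cone with polar \(\{0\}\) is dense. To normalize a multiplier we also use that weakly bounded subsets of \(Y\) are bounded [11, Chapter IV].

Given \(f:X\to Y\) and \(g:X\to Z\), consider the problem
\[
\min f(x)\quad\text{subject to}\quad x\in S:=\{x\in X:g(x)\in-K\}.\tag{P}
\]
The *Slater condition* means that \(g(\bar x)\in-\operatorname{int}K\) for some \(\bar x\in X\). For \(h:X\to\mathbb R\), \(M\subset X\) and \(\delta\geq 0\), we denote by \(\delta\text{-}\operatorname{argmin}_Mh\) the set of points \(x_0\in M\) such that \(h(x_0)-\delta\le h(x)\) for all \(x\in M\).

Throughout, \(\varepsilon\ge0\) and \(\emptyset\ne C\subset D\setminus\{0\}\). Put \(C(\varepsilon)=\varepsilon C\) if \(\varepsilon>0\), and \(C(0)=(\operatorname{cone}C)\setminus\{0\}\). For \(\mu\in D^+\) let
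\[
\tau_C(\mu)=\inf_{c\in C}\mu(c).
\]
This number is written \(-\sigma_{-C}(\mu)\) in [6]. The infimum of \(\mu\) over \(C(\varepsilon)\) is \(\varepsilon\tau_C(\mu)\), also when \(\varepsilon=0\).

With a point \(x_0\in S\) we associate the sets
\[
A=f(S)+C(\varepsilon)-f(x_0),
\]
\[
E=\{(f(x)+c-f(x_0),\,g(x)+k):x\in X,\ c\in C(\varepsilon),\ k\in K\}.
\]

**Definition 2.1** ([3,6]). A point \(x_0\in S\) is a *\((C,\varepsilon)\)-proper solution* of (P), written \(x_0\in\operatorname{Be}(f,S,C,\varepsilon)\), if
\[
\operatorname{cl}\operatorname{cone}A\cap(-D)=\{0\}.
\]

**Definition 2.2** ([6]). The mapping \(f-f(x_0)\) is *nearly \((C,\varepsilon)\)-subconvexlike on \(S\)* if \(\operatorname{cl}\operatorname{cone}A\) is convex. The pair \((f-f(x_0),g)\) is *nearly \((C\times K,\varepsilon)\)-subconvexlike on \(X\)* if \(\operatorname{cl}\operatorname{cone}E\) is convex.

The second notion agrees with that of [6] because \((C\times K)(\varepsilon)=C(\varepsilon)\times K\).

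Let \(\mu\in D^+\). Taking the infimum over \(c\in C(\varepsilon)\) gives
\[
\mu\in A^+\iff x_0\in\varepsilon\tau_C(\mu)\text{-}\operatorname{argmin}_S(\mu\circ f).\tag{1}
\]
In the same way, since \(K\) is a cone, \((\mu,\lambda)\in E^+\) if and only if \(\lambda\in K^+\) and
\[
\mu(f(x_0))-\varepsilon\tau_C(\mu)\le\mu(f(x))+\lambda(g(x)),\qquad\forall x\in X.\tag{2}
\]

## 3. Linear scalarizations

Both theorems of this section come from the following lemma.

**Lemma 3.1.** *Suppose that \(\operatorname{int}D^+\ne\emptyset\). Then \(\operatorname{int}D^+\subset D^{s+}\), and every convex cone \(N\subset Y^*\) with \(N^+\cap(-D)=\{0\}\) meets \(\operatorname{int}D^+\).*

**Proof.** Let \(\mu\in\operatorname{int}D^+\) vanish at \(d\in D\). For each \(\nu\in Y^*\) we have \(\mu\pm t\nu\in D^+\) for small \(t>0\), so \(\nu(d)=0\). Thus \(d=0\), which proves the inclusion.

Since \(D^{++}=D\),
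\[
(N-D^+)^+=N^+\cap(-D)=\{0\}.
\]
The convex cone \(N-D^+\) is therefore dense, and there are \(\mu\in N\) and \(\nu\in D^+\) with \(\mu-\nu\in\operatorname{int}D^+\). Then \(\mu\in\operatorname{int}D^++D^+\subset\operatorname{int}D^+\). □

**Theorem 3.2.** *Let \(x_0\in S\).*

*(a) If \(x_0\in\varepsilon\tau_C(\mu)\text{-}\operatorname{argmin}_S(\mu\circ f)\) for some \(\mu\in D^{s+}\), then \(x_0\in\operatorname{Be}(f,S,C,\varepsilon)\).*

*(b) The converse holds if \(\operatorname{int}D^+\ne\emptyset\) and \(f-f(x_0)\) is nearly \((C,\varepsilon)\)-subconvexlike on \(S\).*

**Proof.** (a) By (1), \(\mu\) is nonnegative on \(A\), hence on \(\operatorname{cl}\operatorname{cone}A\), whereas it is negative on \(-D\setminus\{0\}\).

(b) The polar of \(N=A^+\) is \(\operatorname{cl}\operatorname{cone}A\). Apply Lemma 3.1 and (1). □

Parts (a) and (b) are Theorems 3.4 and 3.2 of [6]. Applying them at every feasible point gives [6, Corollary 3.6].

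**Corollary 3.3.** *If \(\operatorname{int}D^+\ne\emptyset\) and \(f-f(x)\) is nearly \((C,\varepsilon)\)-subconvexlike on \(S\) for every \(x\in S\), then*
\[
\operatorname{Be}(f,S,C,\varepsilon)=\bigcup_{\mu\in D^{s+}}\varepsilon\tau_C(\mu)\text{-}\operatorname{argmin}_S(\mu\circ f).
\]

We now turn to multipliers. The Slater condition enters only through the next lemma.

**Lemma 3.4.** *Let \(x_0\in S\). If the Slater condition holds and \(\operatorname{cl}\operatorname{cone}E\) is convex, then*
\[
\{y\in Y:(y,0)\in\operatorname{cl}\operatorname{cone}E\}=\operatorname{cl}\operatorname{cone}A.
\]

**Proof.** Choosing \(k=-g(x)\) for \(x\in S\) shows that \(A\times\{0\}\subset E\), which gives "\(\supset\)".

Let \(U=Y\times(-\operatorname{int}K)\). Since \(g(x)+k\in-K\) with \(k\in K\) forces \(x\in S\), every point of \(U\cap\operatorname{cone}E\) has its first coordinate in \(\operatorname{cone}A\). As \(U\) is open, every point of \(U\cap\operatorname{cl}\operatorname{cone}E\) has its first coordinate in \(\operatorname{cl}\operatorname{cone}A\).

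The Slater condition provides a point \((\bar y,\bar z)\in U\cap E\). If \((y,0)\in\operatorname{cl}\operatorname{cone}E\), then by convexity
\[
(y+t\bar y,\,t\bar z)\in U\cap\operatorname{cl}\operatorname{cone}E,\qquad\forall t>0.
\]
Hence \(y+t\bar y\in\operatorname{cl}\operatorname{cone}A\), and we let \(t\downarrow0\). □

**Theorem 3.5.** *Let \(x_0\in S\). Suppose that \(\operatorname{int}D^+\ne\emptyset\), the Slater condition holds, and \((f-f(x_0),g)\) is nearly \((C\times K,\varepsilon)\)-subconvexlike on \(X\). Then \(x_0\in\operatorname{Be}(f,S,C,\varepsilon)\) if and only if (2) holds for some \(\mu\in D^{s+}\) and \(\lambda\in K^+\). In that case \(\mu\) can be chosen in \(\operatorname{int}D^+\).*

**Proof.** Sufficiency follows from Theorem 3.2(a), since \(\lambda\circ g\le0\) on \(S\). For necessity, consider the convex cone
\[
N=\{\mu\in Y^*:(\mu,\lambda)\in E^+\text{ for some }\lambda\in Z^*\}.
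\]
A point \(y\) lies in \(N^+\) exactly when \((y,0)\in E^{++}=\operatorname{cl}\operatorname{cone}E\). By Lemma 3.4, \(N^+=\operatorname{cl}\operatorname{cone}A\), so \(N^+\cap(-D)=\{0\}\). Lemma 3.1 now gives \((\mu,\lambda)\in E^+\) with \(\mu\in\operatorname{int}D^+\subset D^{s+}\). Thus \(\lambda\in K^+\) and (2) holds. □

**Corollary 3.6.** *Under the assumptions of Theorem 3.5, let \(x_0\in\operatorname{Be}(f,S,C,\varepsilon)\). Then there are \(\mu\in D^{s+}\) and \(\lambda\in K^+\) satisfying (2) and*

*(a) \(x_0\in\varepsilon\tau_C(\mu)\text{-}\operatorname{argmin}_X(\mu\circ f+\lambda\circ g)\),*

*(b) \(-\varepsilon\tau_C(\mu)\le\lambda(g(x_0))\le0\).*

*If \(0\notin\operatorname{cl}C\), they can be chosen with \(\tau_C(\mu)=1\).*

**Proof.** Take \((\mu,\lambda)\) from Theorem 3.5, with \(\mu\in\operatorname{int}D^+\). Feasibility gives \(\lambda(g(x_0))\le0\). Then (a) follows from (2), and (b) from (2) at \(x=x_0\).

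For each \(\nu\in Y^*\) there is \(t>0\) with \(\mu\pm t\nu\in D^+\), so \(|\nu|\le1/t\) on \(B_\mu\). Hence \(B_\mu\) is bounded. If \(c_n\in C\) and \(\mu(c_n)\to0\), then \(c_n\in\mu(c_n)B_\mu\) tends to \(0\). Consequently, \(0\notin\operatorname{cl}C\) implies \(\tau_C(\mu)>0\), and we divide \((\mu,\lambda)\) by this number. □

**Remark 3.7.** (a) Corollary 3.6 contains [6, Theorem 3.8], where \(f-f(x_0)\) is also assumed to be nearly \((C,\varepsilon)\)-subconvexlike on \(S\). That hypothesis follows from the others: by Lemma 3.4, \(\operatorname{cl}\operatorname{cone}A\) is a section of a convex set.

(b) In [6] the normalization \(\tau_C(\mu)=1\) is obtained under either of two conditions:

- (A1) \(C=B+Q\), with \(B\subset D\setminus\{0\}\) compact and \(Q\subset D\);
- (A2) \(Y\) is normed and \(0\notin\operatorname{cl}C\).

Both imply \(0\notin\operatorname{cl}C\). Indeed, under (A1) the set \(C\) lies in the closed set \(B+D\), which misses \(0\) because \(D\) is pointed. The condition \(0\notin\operatorname{cl}C\) is also necessary for the normalization, by continuity of \(\mu\).

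(c) Inequality (2) already occurs within the proof of [6, Theorem 3.8]. Conditions (a) and (b) of Corollary 3.6 imply (2) with \(2\varepsilon\) in place of \(\varepsilon\), and (2) itself if \(\lambda(g(x_0))=0\). Together with Theorem 3.2(a), this gives [6, Theorem 3.9].

## 4. Approximate proper saddle points

For a nonempty set \(B\subset D\setminus\{0\}\), the *\(B\)-Lagrangian* of (P) is the set-valued mapping
\[
\Phi_B(x,\lambda)=f(x)+\lambda(g(x))B,\qquad x\in X,\ \lambda\in K^+.
\]

**Definition 4.1** ([6]). A pair \((x_0,\lambda_0)\in X\times K^+\) is a *proper \(\varepsilon\)-saddle point with respect to \(C\)* for \(\Phi_B\) if
\[
\operatorname{cl}\operatorname{cone}\big(\Phi_B(X,\lambda_0)+C(\varepsilon)-\Phi_B(x_0,\lambda_0)\big)\cap(-D)=\{0\},\tag{3}
\]
\[
\big(\Phi_B(x_0,K^+)-\Phi_B(x_0,\lambda_0)\big)\cap C(\varepsilon)=\emptyset.\tag{4}
\]

Condition (4) spells out the requirement of [6] that every element of \(\Phi_B(x_0,\lambda_0)\) be a \((C,\varepsilon)\)-maximal point of \(\Phi_B(x_0,K^+)\).

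For \(\mu\in D^{s+}\), let \(C_\mu=B_\mu+(D\setminus\{0\})\). Writing \(d=d/\mu(d)+(1-1/\mu(d))d\), we see that \(C_\mu=\{d\in D:\mu(d)>1\}\). Hence
\[
C_\mu(\delta)=\{d\in D:\mu(d)>\delta\},\qquad\forall\delta\ge0.\tag{5}
\]

**Theorem 4.2.** *Let \(x_0\in\operatorname{Be}(f,S,C,\varepsilon)\). Suppose that \(\operatorname{int}D^+\ne\emptyset\), the Slater condition holds, and \((f-f(x_0),g)\) is nearly \((C\times K,\varepsilon)\)-subconvexlike on \(X\). Then there are \(\mu\in D^{s+}\) and \(\lambda_0\in K^+\) such that, with \(\delta=\varepsilon\tau_C(\mu)\), the pair \((x_0,\lambda_0)\) is a proper \(\delta\)-saddle point with respect to \(C_\mu\) for \(\Phi_B\), for every nonempty \(B\subset B_\mu\). If \(0\notin\operatorname{cl}C\), one can take \(\tau_C(\mu)=1\), so that \(\delta=\varepsilon\).*

**Proof.** Let \((\mu,\lambda_0)\) be given by Corollary 3.6. On \(\Phi_B(x,\lambda)\) the functional \(\mu\) takes the constant value
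\[
L(x,\lambda)=\mu(f(x))+\lambda(g(x)).
\]
By feasibility and (2),
\[
L(x_0,\lambda)\le\mu(f(x_0))\le L(x,\lambda_0)+\delta,\qquad\forall x\in X,\ \forall\lambda\in K^+.
\]

Take \(\lambda=\lambda_0\). By (5), \(\mu\) is nonnegative on \(\Phi_B(X,\lambda_0)+C_\mu(\delta)-\Phi_B(x_0,\lambda_0)\), hence on its closed conical hull. Since \(\mu\in D^{s+}\), this gives (3) for \(C_\mu(\delta)\).

Take \(x=x_0\). Then \(\mu\le\delta\) on \(\Phi_B(x_0,K^+)-\Phi_B(x_0,\lambda_0)\), and (5) gives (4) for \(C_\mu(\delta)\). □

By Remark 3.7(b), the case \(B=B_\mu\) contains [6, Theorem 4.10]. Formula (5) also gives a direct proof of the converse result [6, Corollary 4.15].

**Theorem 4.3.** *Suppose that \(K\) is closed and let \(\mu\in D^{s+}\). If \((x_0,\lambda_0)\) is a proper \(\varepsilon\)-saddle point with respect to \(C_\mu\) for \(\Phi_{B_\mu}\), then \(x_0\in S\), \(-\varepsilon\le\lambda_0(g(x_0))\le0\), and*
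\[
x_0\in\operatorname{Be}\big(f,S,C_\mu,\varepsilon-\lambda_0(g(x_0))\big).
\]

**Proof.** Put \(s=-\lambda_0(g(x_0))\). By (4), \((\lambda(g(x_0))+s)b\notin C_\mu(\varepsilon)\) for \(b\in B_\mu\) and \(\lambda\in K^+\). Hence, by (5),
\[
\lambda(g(x_0))+s\le\varepsilon,\qquad\forall\lambda\in K^+.
\]
Since \(K^+\) is a cone, \(g(x_0)\in-K^{++}=-K\). Thus \(x_0\in S\) and \(s\ge0\), while \(\lambda=0\) gives \(s\le\varepsilon\).

Let \(x\in S\) and \(c\in C_\mu(\varepsilon+s)\). With \(t=-\lambda_0(g(x))\ge0\) and \(b=c/\mu(c)\in B_\mu\),
\[
f(x)+c-f(x_0)=(f(x)-tb)+(\mu(c)-s+t)b-(f(x_0)-sb).
\]
As \(\mu(c)-s+t>\varepsilon\), the right-hand side belongs to \(\Phi_{B_\mu}(X,\lambda_0)+C_\mu(\varepsilon)-\Phi_{B_\mu}(x_0,\lambda_0)\). The conclusion follows from (3). □

**Remark 4.4.** For \(C=D\setminus\{0\}\) and \(\varepsilon=0\), Definition 2.1 describes the exact Benson proper solutions, and \(C_\mu(0)=D\setminus\{0\}\). Theorems 4.2 and 4.3 then give [6, Corollary 4.16]. In this case (2) is preserved when the multipliers are rescaled so that \(\mu(q)=1\) for a prescribed \(q\in D\setminus\{0\}\). The choices \(B=B_\mu\) and \(B=\{q\}\) give [6, Theorem 4.11]. In both results the convexity hypothesis on \(S\) can be omitted.

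## 5. Conclusions

When the polar of the ordering cone is solid, the scalarization theorem and the multiplier rule of [6] are two cases of Lemma 3.1. For the first, under near subconvexlikeness of the objective, the lemma is applied to \(A^+\). For the second, under near subconvexlikeness of the pair and the Slater condition, it is applied to the projection of \(E^+\) onto \(Y^*\). These two cones have the same polar. The saddle point theorem then follows by evaluating one functional on the set-valued Lagrangian.

Besides removing the second separation, the argument shows that the constrained results need only one convexity hypothesis, and that the two normalization conditions of [6] can be replaced by \(0\notin\operatorname{cl}C\).
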